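# An elementary proof of the convergence rate for estimating cell-type-specific gene co-expression networks from bulk data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The `CSNet` estimator of Su, Zhang and Zhao recovers cell-type-specific correlation matrices from bulk gene expression data by least squares and thresholding. Its main guarantee is a spectral norm convergence rate for $p$ sub-exponential expression levels and $n$ samples, valid when $\log p=o(n^{1/3})$. The original proof rests on a concentration theorem for polynomials in sub-Gaussian variables. We give a short proof that uses no external concentration or thresholding result. One multinomial expansion bounds the moments of every sum that occurs, and a projection identity shows that the error from estimating the means is of second order. The remaining steps are Markov's inequality and deterministic calculations. We also show by examples that two points about the constants in the original statement require care.

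**Keywords:** cell-type-specific analysis; moment inequalities; SCAD thresholding; sparse covariance estimation; sub-exponential distributions.

## 1 Introduction

A bulk RNA-seq sample mixes several cell types in proportions that change from sample to sample. Correlations computed from such data therefore need not describe the co-expression of genes in any one cell type. To separate the cell types, Su et al. (2024) proposed `CSNet`, which regresses products of residuals on squared proportions, converts the coefficients to correlations, and thresholds them. Their Theorem 5.1 gives the spectral norm rate $s_p(\log p/n)^{(1-q)/2}$ over a class of approximately sparse matrices. This is the rate familiar from directly observed data (Bickel and Levina, 2008; Rothman et al., 2009). Our numbering of, and comments on, Su et al. (2024) refer to the preprint version.

The main obstacle is that a product of two sub-exponential variables may have no moment generating function. Su et al. (2024) represent such products through fourth powers of sub-Gaussian variables and apply the inequality of Adamczak and Wolff (2015), which involves tensor norms indexed by set partitions. They handle the estimated means with two further concentration inequalities, pass to correlations by a tail argument following Jiang (2013), and finish by quoting Rothman et al. (2009).

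We know of no other published proof, but general results can replace the first of these steps. Kuchibhotla and Chakrabortty (2022) derive concentration for sub-Weibull sums from the moment estimates of Latała (1997), and they obtain the range $\log p=o(n^{1/3})$ for ordinary sample covariances. Götze et al. (2021) treat polynomials in such variables. Either citation shortens the argument by leaving its hardest part to another paper. One can also truncate the summands (Nagaev, 1979; Bakhshizadeh et al., 2023). That route converts moments to tails, chooses a truncation level, and controls the retained and discarded parts separately.

In this paper, we work directly with moments of order about $\log p$. The $r$th moment of a sum involves only the first $r$ moments of its terms, so it does not matter that the exponential series diverges beyond that order. The resulting lemma takes a few lines to prove, and it covers both the variables and their products. Since the hat matrix is an orthogonal projection, each error term caused by the estimated means is an inner product of two vectors of centered averages, and the same lemma bounds these too. Apart from the multinomial theorem, we use only the inequalities of Minkowski, Cauchy–Schwarz and Markov, and a union bound.

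Several ingredients have clear precedents. The inequality in our lemma is, up to its constant, a special case of known bounds (Hitczenko et al., 1997; Latała, 1997). Its proof is Bernstein's classical computation with the series stopped at order $r$. Bounding a moment of a sum by a product over the summands is central to Latała (1997), and Lis (2015) uses the multinomial expansion under a Bernstein condition on finitely many moments. Entrywise thresholding bounds like the one in our last step are standard (e.g., Cai and Zhou, 2012). Our contribution is to reduce the entire theorem to these elementary steps.

Section 2 recalls the model and the estimator, Section 3 states the results, and Section 4 offers some remarks. All proofs are in the Supplementary Materials that follow the references.

## 2 Model and Estimation

### 2.1 Problem formulation

Write $[n]=\{1,\ldots,n\}$. For $p\ge 2$ genes and a fixed number $K$ of cell types, we observe

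$$\boldsymbol x_i=\sum_{k=1}^K\pi_{ik}\boldsymbol x_i^{(k)}\in\mathbb R^p,\qquad i\in[n].$$

The proportions $\pi_{ik}\ge0$ are known and satisfy $\sum_k\pi_{ik}=1$. The unobserved vectors $\boldsymbol x_i^{(k)}$ are independent over $i$ and $k$, with mean $\boldsymbol\mu^{(k)}$, covariance matrix $(\sigma^{(k)}_{jj'})_{p\times p}$ and correlation matrix $\boldsymbol R^{(k)}$. The centered observations $z_{ij}=x_{ij}-\mathbb Ex_{ij}$ then satisfy

$$\mathbb E(z_{ij}z_{ij'})=\sum_{k=1}^K\pi_{ik}^2\sigma_{jj'}^{(k)}.\tag{1}$$

### 2.2 Estimating $\boldsymbol R^{(k)}$

Let $\boldsymbol D=(\pi_{ik})_{n\times K}$, $\boldsymbol H=(\pi_{ik}^2)_{n\times K}$ and $\boldsymbol P=\boldsymbol D(\boldsymbol D^\top\boldsymbol D)^{-1}\boldsymbol D^\top$. Regressing gene $j$ on the proportions leaves the residual vector $\hat{\boldsymbol z}_j=(\boldsymbol I-\boldsymbol P)(x_{1j},\ldots,x_{nj})^\top$. With $\circ$ denoting the entrywise product, set

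$$\hat\sigma_{jj'}^{(k)}=\left[(\boldsymbol H^\top\boldsymbol H)^{-1}\boldsymbol H^\top(\hat{\boldsymbol z}_j\circ\hat{\boldsymbol z}_{j'})\right]_k,\qquad \hat R_{jj'}^{(k)}=\frac{\hat\sigma_{jj'}^{(k)}}{\sqrt{\hat\sigma_{jj}^{(k)}\hat\sigma_{j'j'}^{(k)}}}.\tag{2}$$

For fixed $a>2$, the SCAD rule of Fan and Li (2001) is the odd function $\mathcal T_\lambda$ with

$$\mathcal T_\lambda(x)=\begin{cases}(x-\lambda)_+,&0\le x\le2\lambda,\\[2pt] \lambda+\dfrac{a-1}{a-2}(x-2\lambda),&2\lambda<x<a\lambda,\\[4pt] x,&x\ge a\lambda.\end{cases}\tag{3}$$

Applying it to each entry gives the `CSNet` estimator $\mathcal T_\lambda(\hat{\boldsymbol R}^{(k)})$.

## 3 Theoretical Properties

We write $\|X\|_{L^m}=(\mathbb E|X|^m)^{1/m}$ for a random variable, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms of a matrix. Each assumption below is implied by the one with the same number in Su et al. (2024).

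**Assumption 1.** *There is $\gamma_0>0$ such that $\|x_{ij}^{(k)}\|_{L^m}\le\gamma_0m$ for all $i,j,k$ and all $m\ge1$.*

This is their sub-exponential condition. It places no restriction on the dependence between genes.

**Assumption 2.** *For some $0\le q<1$, we have $\max_{j'}\sum_{j}|R_{jj'}^{(k)}|^q\le s_p$ for all $k$, where $0^0=0$.*

**Assumption 3.** *All eigenvalues of $\boldsymbol D^\top\boldsymbol D/n$ and $\boldsymbol H^\top\boldsymbol H/n$ are at least $\phi>0$.*

The variances must be positive for $\boldsymbol R^{(k)}$ to be defined, and we let $\sigma_{\min}>0$ be a lower bound for all $\sigma_{jj}^{(k)}$. The original statement does not display this quantity, but its constants depend on it through $c'_{18}$ in Step 2 of the original proof. Section A2.1 shows that the dependence is unavoidable.

**Theorem 3.1.** *Suppose Assumptions 1–3 hold, and let $A>0$. There are $c,M_0>0$, depending only on $A,\gamma_0,\phi$ and $\sigma_{\min}$, with the following property. If $\log p\le cn^{1/3}$ and $\lambda=M\sqrt{\log p/n}$ with $M\ge M_0$, then with probability at least $1-Kp^{-A}$, all $\hat\sigma_{jj}^{(k)}$ are positive and, for all $k\in[K]$,*

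$$\max_{j,j'}\left|\hat R_{jj'}^{(k)}-R_{jj'}^{(k)}\right|\le M_0\sqrt{\frac{\log p}{n}},\tag{4}$$

$$\left\|\mathcal T_\lambda\big(\hat{\boldsymbol R}^{(k)}\big)-\boldsymbol R^{(k)}\right\|\le(M+M_0)^{1-q}\,s_p\left(\frac{\log p}{n}\right)^{(1-q)/2}.\tag{5}$$

This gives Theorem 5.1 of Su et al. (2024). Their condition $\log p=o(n^{1/3})$ implies ours for all but finitely many $n$. Their probability bound $1-C_1\exp(-C_2\log p)$ follows with any prescribed $C_2=A$, on taking $C_1\ge K$ large enough to cover those finitely many $n$.

The original statement uses the same constant $M$ in the threshold and in the error bound. For $0<q<1$, (5) gives exactly this, since $(M+M_0)^{1-q}\le M$ for all large $M$. For $q=0$, our constant is $M+M_0$, whose ratio to $M$ tends to one as $M$ grows. In this case the statement with the identical constant $M$ is false, as Section A2.2 shows. The discrepancy arises because Lemma A3.4 of Su et al. (2024) quotes Rothman et al. (2009) without a multiplicative constant, and it does not affect the rate.

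The proof also controls the Frobenius error and the selected edges.

**Corollary 3.2.** *On the event in Theorem 3.1, for all $k\in[K]$,*

$$\frac1p\left\|\mathcal T_\lambda\big(\hat{\boldsymbol R}^{(k)}\big)-\boldsymbol R^{(k)}\right\|_F^2\le(M+M_0)^{2-q}s_p\left(\frac{\log p}{n}\right)^{1-q/2}.$$

*If every nonzero entry of $\boldsymbol R^{(k)}$ exceeds $(M+M_0)\sqrt{\log p/n}$ in absolute value, then $\mathcal T_\lambda(\hat{\boldsymbol R}^{(k)})$ and $\boldsymbol R^{(k)}$ also have the same support.*

The signal condition covers the choice $\rho_{\min}=2\lambda$ that Su et al. (2024) give after their Theorem 5.2. We make no claim under the weaker condition $\sqrt n(\rho_{\min}-\lambda)\to\infty$ stated in that separate theorem.

## 4 Discussion

The proof shows where the exponent $1/3$ comes from. At the scale $t\asymp\sqrt{r/n}$ of Gaussian concentration, the $m$th term of the exponential series for a product is bounded by $(tm)^m$. These bounds decay geometrically up to $m=r$ when $tr$ is small, that is, when $r^3\lesssim n$. A union bound over the $p^2$ entries calls for $r\asymp\log p$.

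Estimating the means contributes only $O(r/n)$ to the $L^r$ error of a covariance, against $O(\sqrt{r/n})$ for the leading term. The design enters through unbiasedness of the least squares weights and through $O(1/n)$ bounds on those weights and on the entries of $\boldsymbol P$.

## References

Adamczak, R. and Wolff, P. (2015), "Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order," *Probability Theory and Related Fields*, 162, 531–586.

Bakhshizadeh, M., Maleki, A., and de la Peña, V. H. (2023), "Sharp concentration results for heavy-tailed distributions," *Information and Inference*, 12; arXiv:2003.13819.

Bickel, P. J. and Levina, E. (2008), "Covariance regularization by thresholding," *The Annals of Statistics*, 36, 2577–2604.

Cai, T. T. and Zhou, H. H. (2012), "Optimal rates of convergence for sparse covariance matrix estimation," *The Annals of Statistics*, 40, 2389–2420.

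Fan, J. and Li, R. (2001), "Variable selection via nonconcave penalized likelihood and its oracle properties," *Journal of the American Statistical Association*, 96, 1348–1360.

Götze, F., Sambale, H., and Sinulis, A. (2021), "Concentration inequalities for polynomials in $\alpha$-sub-exponential random variables," *Electronic Journal of Probability*, 26; arXiv:1903.05964.

Hitczenko, P., Montgomery-Smith, S. J., and Oleszkiewicz, K. (1997), "Moment inequalities for sums of certain independent symmetric random variables," *Studia Mathematica*, 123, 15–42.

Jiang, B. (2013), "Covariance selection by thresholding the sample correlation matrix," *Statistics & Probability Letters*, 83, 2492–2498.

Kuchibhotla, A. K. and Chakrabortty, A. (2022), "Moving beyond sub-Gaussianity in high-dimensional statistics: applications in covariance estimation and linear regression," *Information and Inference*, 11; arXiv:1804.02605.

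Latała, R. (1997), "Estimation of moments of sums of independent real random variables," *The Annals of Probability*, 25, 1502–1513.

Lis, M. (2015), "Gaussian approximation of moments of sums of independent random variables," arXiv:1505.04450.

Nagaev, S. V. (1979), "Large deviations of sums of independent random variables," *The Annals of Probability*, 7, 745–789.

Rothman, A. J., Levina, E., and Zhu, J. (2009), "Generalized thresholding of large covariance matrices," *Journal of the American Statistical Association*, 104, 177–186.

Su, C., Zhang, J., and Zhao, H. (2024), "Estimating cell-type-specific gene co-expression networks from bulk gene expression data with an application to Alzheimer's disease," *Journal of the American Statistical Association*, 119, 811–824.

# Supplementary Materials

## A1 Proofs of Main Results

### A1.1 Technical Lemma

We need one lemma, which is proved in Section A1.4.

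**Lemma A1.1.** *Let $X_1,\ldots,X_n$ be independent and centered, with $\|X_i\|_{L^m}\le bm^2$ for some $b>0$ and all integers $m\ge2$. If $r$ is a positive even integer and $r^3\le n$, then*

$$\Big\|\sum_{i=1}^nX_i\Big\|_{L^r}\le30\,b\sqrt{rn}.$$

### A1.2 Proof of Theorem 3.1

Step 1 bounds a moment of each covariance error, Step 2 deduces (4), and Step 3 deduces (5). Let $r$ be the smallest even integer with $r\ge(A+2)\log p$. Then $r\le(A+5)\log p$, so $(2r)^3\le n$ if $c$ is small enough. The letter $C$ denotes constants that depend only on $\gamma_0$ and $\phi$.

**Step 1.** Fix $j,j',k$. We show that

$$\big\|\hat\sigma_{jj'}^{(k)}-\sigma_{jj'}^{(k)}\big\|_{L^r}\le C\sqrt{r/n}.\tag{S1}$$

Let $(w_1,\ldots,w_n)$ be the $k$th row of $(\boldsymbol H^\top\boldsymbol H)^{-1}\boldsymbol H^\top$, and let $\boldsymbol W=\mathrm{diag}(w_1,\ldots,w_n)$. The rows of $\boldsymbol D$ and $\boldsymbol H$ have Euclidean norm at most one, so Assumption 3 gives

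$$|w_i|\le\frac1{\phi n},\qquad|P_{il}|\le\frac1{\phi n},\qquad i,l\in[n].\tag{S2}$$

Put $u_i=z_{ij}$ and $v_i=z_{ij'}$. By Assumption 1 and the Minkowski and Cauchy–Schwarz inequalities,

$$\|u_i\|_{L^m},\ \|v_i\|_{L^m}\le2\gamma_0m,\qquad\|u_iv_i-\mathbb E(u_iv_i)\|_{L^m}\le32\gamma_0^2m^2.\tag{S3}$$

The mean vector of each gene lies in the column space of $\boldsymbol D$, so (2) reads $\hat\sigma_{jj'}^{(k)}=(\boldsymbol u-\boldsymbol{Pu})^\top\boldsymbol W(\boldsymbol v-\boldsymbol{Pv})$. Also, $(w_1,\ldots,w_n)\boldsymbol H$ is the $k$th unit vector, so (1) gives $\sigma_{jj'}^{(k)}=\sum_iw_i\mathbb E(u_iv_i)$. Expanding and using $\boldsymbol P=\boldsymbol P^\top=\boldsymbol P^2$, we obtain

$$\begin{aligned}\hat\sigma_{jj'}^{(k)}-\sigma_{jj'}^{(k)}={}&\sum_{i=1}^nw_i\{u_iv_i-\mathbb E(u_iv_i)\}\\&-\langle\boldsymbol{Pu},\boldsymbol{PWv}\rangle-\langle\boldsymbol{Pv},\boldsymbol{PWu}\rangle+\langle\boldsymbol{Pu},\boldsymbol{WPv}\rangle.\end{aligned}\tag{S4}$$

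By (S2), (S3) and Lemma A1.1 with $b=C/n$, the first sum has $L^r$ norm at most $C\sqrt{r/n}$.

In each inner product, every coordinate of either vector is a sum of $n$ independent centered variables. By (S2) and (S3), Lemma A1.1 applies at order $2r$, with $b=C/n$ for the left vector and $b=C/n^2$ for the right vector. The Minkowski and Cauchy–Schwarz inequalities then bound the $L^r$ norm of the inner product by

$$n\cdot C\sqrt{\frac rn}\cdot\frac Cn\sqrt{\frac rn}=C^2\,\frac rn.$$

Since $r\le n$, this proves (S1).

**Step 2.** Markov's inequality gives $\mathbb P(|X|>e\|X\|_{L^r})\le e^{-r}$. By (S1), outside an event of probability at most $Kp^2e^{-r}\le Kp^{-A}$,

$$\max_{j,j',k}\big|\hat\sigma_{jj'}^{(k)}-\sigma_{jj'}^{(k)}\big|\le\sigma_{\min}\delta,\qquad\text{where }\ \delta=\frac{eC\sqrt{A+5}}{\sigma_{\min}}\sqrt{\frac{\log p}n}.\tag{S5}$$

The rest of the proof is deterministic. We assume (S5) and drop the superscript $(k)$. Because $(\log p)/n\le c^3/(\log2)^2$, a small enough $c$ ensures $\delta\le1/2$.

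Each ratio $\hat\sigma_{jj}/\sigma_{jj}$ lies in $[1-\delta,1+\delta]$. Hence the estimated variances are positive, and $\tau=\{\hat\sigma_{jj}\hat\sigma_{j'j'}/(\sigma_{jj}\sigma_{j'j'})\}^{1/2}$ lies in the same interval. Therefore

$$\big|\hat R_{jj'}-R_{jj'}\big|=\frac1\tau\left|\frac{\hat\sigma_{jj'}-\sigma_{jj'}}{\sqrt{\sigma_{jj}\sigma_{j'j'}}}+(1-\tau)R_{jj'}\right|\le4\delta.$$

This is (4) with $M_0=4eC\sqrt{A+5}/\sigma_{\min}$.

**Step 3.** Let $\varepsilon=M_0\sqrt{\log p/n}$, so that $\varepsilon\le\lambda$. We claim that $|x-\rho|\le\varepsilon$ implies

$$|\mathcal T_\lambda(x)-\rho|\le\min\{|\rho|,\ \lambda+\varepsilon\}.\tag{S6}$$

By symmetry, take $x\ge0$. Checking the three pieces of (3) shows that

$$(x-\lambda)_+\le\mathcal T_\lambda(x)\le\min\{x,\ 2(x-\lambda)_+\}.$$

Thus $|\mathcal T_\lambda(x)-x|\le\lambda$, which gives the bound $\lambda+\varepsilon$. If $x\le\lambda$, then $\mathcal T_\lambda(x)=0$. If $x>\lambda$, then $0\le\mathcal T_\lambda(x)\le2(x-\lambda)\le2\rho$. In both cases $|\mathcal T_\lambda(x)-\rho|\le|\rho|$, which proves (S6).

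The spectral norm of a symmetric matrix is at most its largest absolute column sum. By (4), (S6) and Assumption 2,

$$\big\|\mathcal T_\lambda(\hat{\boldsymbol R})-\boldsymbol R\big\|\le\max_{j'}\sum_{j=1}^p|R_{jj'}|^q(\lambda+\varepsilon)^{1-q}\le s_p(\lambda+\varepsilon)^{1-q}.$$

This is (5). $\square$

### A1.3 Proof of Corollary 3.2

By (S6), the squared error in entry $(j,j')$ is at most $|R_{jj'}|^q(\lambda+\varepsilon)^{2-q}$. Summing gives the Frobenius bound. Also by (S6), zero entries are estimated as zero, and entries with $|R_{jj'}|>\lambda+\varepsilon$ have nonzero estimates. $\square$

### A1.4 Proof of Lemma A1.1

Put $t=\frac14\sqrt{r/n}$, so that $tr\le1/4$. By homogeneity we may assume $b=t/e$. Using $m!\ge(m/e)^m$, then $tm\le1/4$ for $m\le r$, and finally $m^2\le4\cdot3^{m-2}$ for $m\ge2$, we get

$$\sum_{m=2}^r\frac{|\mathbb EX_i^m|}{m!}\le\sum_{m=2}^r(tm)^m\le t^2\sum_{m\ge2}\frac{m^2}{4^{m-2}}\le16t^2=\frac rn.$$

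The multinomial theorem, independence and $\mathbb EX_i=0$ now give

$$\frac1{r!}\,\mathbb E\Big(\sum_{i=1}^nX_i\Big)^r=\sum_{m_1+\cdots+m_n=r}\ \prod_{i=1}^n\frac{\mathbb EX_i^{m_i}}{m_i!}\le\prod_{i=1}^n\sum_{m=0}^r\frac{|\mathbb EX_i^m|}{m!}\le\Big(1+\frac rn\Big)^n\le e^r.$$

Since $r$ is even and $r!\le r^r$, it follows that $\|\sum_iX_i\|_{L^r}\le er=4e^2b\sqrt{rn}\le30\,b\sqrt{rn}$. $\square$

## A2 Extended Discussions on the Constants

The two examples below are not used in the proof. They justify the form of the constants in Theorem 3.1. Both have $K=1$, so that $\phi=1$ and $\hat{\boldsymbol R}$ is the sample correlation matrix. Both satisfy Assumptions 1–3 of Su et al. (2024) with $\gamma_0=1$, and both have $\log p=o(n^{1/3})$.

### A2.1 Dependence on $\sigma_{\min}$

Let $p=4n$, and let the $x_{ij}$ be independent Bernoulli$(1/n)$ variables. Then $\boldsymbol R=\boldsymbol I$ and $s_p=1$ for every $q$.

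A column of the data contains exactly one nonzero entry with probability $(1-1/n)^{n-1}\ge1/e$. Since $4/e>1$, Chebyshev's inequality shows that more than $n$ columns do so with probability tending to one. Two of these columns must coincide, so their sample correlation is one.

For fixed $M$ and large $n$ we have $\mathcal T_\lambda(1)=1$. The spectral error is then at least one, however the correlations of constant columns are defined. Since $s_p(\log p/n)^{(1-q)/2}\to0$, the constants cannot be chosen independently of $\sigma_{\min}$.

### A2.2 The leading constant when $q=0$

With the same $M$ in the threshold and the bound, the assertion for $q=0$ would be that $\|\mathcal T_\lambda(\hat{\boldsymbol R})-\boldsymbol R\|\le s_p\lambda$ with probability tending to one as $p\to\infty$. We show that this fails for every large $M$, even when $\sigma_{\min}=1$ and $s_p\lambda\to0$.

Take $M_0$ from Theorem 3.1 with $A=\gamma_0=\phi=\sigma_{\min}=1$. Given $M\ge2M_0+1$, choose an integer $h\in[M+M_0,\,2M-M_0]$, and set

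$$p=s_p=\lfloor n^{1/3}\rfloor,\qquad\rho=h\sqrt{\log p/n}.$$

Independently for each $i$, draw $B_i\sim\mathrm{Bernoulli}(\rho)$. If $B_i=1$, let all coordinates of $\boldsymbol x_i$ equal one common uniform sign. If $B_i=0$, let them be independent uniform signs. Then $\boldsymbol R=(1-\rho)\boldsymbol I+\rho\boldsymbol1\boldsymbol1^\top$.

By (4), with probability tending to one, all off-diagonal entries of $\hat{\boldsymbol R}$ lie in $[\lambda,2\lambda]$, where $\mathcal T_\lambda$ subtracts exactly $\lambda$. The diagonal is unchanged for large $n$. On this event, with $\bar R$ the average off-diagonal entry of $\hat{\boldsymbol R}$,

$$\big\|\mathcal T_\lambda(\hat{\boldsymbol R})-\boldsymbol R\big\|\ge\frac1p\boldsymbol1^\top\{\boldsymbol R-\mathcal T_\lambda(\hat{\boldsymbol R})\}\boldsymbol1=(p-1)(\lambda+\rho-\bar R).\tag{S7}$$

The right side exceeds $s_p\lambda$ whenever $\rho-\bar R>\lambda/(p-1)$, and $\lambda/(p-1)=o(n^{-3/4})$.

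It remains to find the fluctuations of $\bar R$. Each column mean $\bar x_j$ averages $n$ independent signs, so Hoeffding's bound $\mathbb P(|\bar x_j|>t)\le2e^{-nt^2/2}$ gives $\max_j\bar x_j^2=O_P(\log p/n)$. Since $\hat\sigma_{jj}=1-\bar x_j^2$, we have, uniformly in $j,j'$,

$$\hat R_{jj'}=\frac1n\sum_{i=1}^nx_{ij}x_{ij'}+O_P\Big(\frac{\log p}n\Big).$$

Given $B_i=1$, the average of $x_{ij}x_{ij'}$ over $j<j'$ equals one. Given $B_i=0$, it has mean zero and variance $1/\binom p2$. With $\bar B=n^{-1}\sum_iB_i$, it follows that

$$\bar R=\bar B+O_P\Big(\frac1{p\sqrt n}+\frac{\log p}n\Big)=\bar B+o_P(n^{-3/4}).$$

As $n\rho\to\infty$, the variable $\bar B$ is asymptotically normal with mean $\rho$. Its standard deviation $\sqrt{\rho(1-\rho)/n}$ is at least $n^{-3/4}$ for large $n$. Hence $\mathbb P\{\rho-\bar R>\lambda/(p-1)\}\to1/2$, and (S7) yields

$$\liminf_{n\to\infty}\ \mathbb P\left\{\big\|\mathcal T_\lambda(\hat{\boldsymbol R})-\boldsymbol R\big\|>s_p\lambda\right\}\ge\frac12.$$

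Finally, let $h=h_n\le\log n$ take each positive integer value infinitely often. This gives a single sequence of models for which every $M\ge2M_0+1$ fails along a subsequence.
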